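# Sharp exponential inequalities for negatively associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S_n$ be a sum of centred, negatively associated random variables with a uniformly bounded exponential moment, shift-invariant covariances of order $O(k^{-\alpha})$, $\alpha>1$, and long-run variance $\sigma^2$. We prove that $\mathrm P(S_n\ge\sigma\sqrt{2nx}+CxR(n/x))\le e^{-x}$ for $1\le x\le n$, with an explicit function $R$. If $\sigma>0$ and $\alpha>3/2$, then $R$ is bounded, which gives Bernstein's inequality with the exact long-run variance. This can fail for every $\alpha\in(1,3/2)$. If $\sigma=0$ and $1<\alpha<2$, the sample mean is almost surely $O((n^{-1}\log\log n)^{\alpha/2})$, and this rate is attained. The extremal sequences are bounded and covariance invariant; we do not claim that they are strictly stationary.

**AMS subject classifications:** Primary 60E15, 60F15; secondary 60F10.

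**Keywords and phrases:** Bernstein inequality, Long-run variance, Negative association, Rate of convergence.

**Contents**

1. Introduction
2. Definitions, notation and main results
3. Preliminary results and proofs
4. Examples

## 1. Introduction

Exponential inequalities turn information on variances into confidence bounds and almost sure rates. For a sum $S_n$ of independent centred variables with variance $\sigma^2$, bounded by $M$, Bernstein's inequality reads
$$\mathrm P\big(S_n\ge\sigma\sqrt{2nx}+CMx\big)\le e^{-x}.\tag{1.1}$$
Under dependence one would like the same bound with $\sigma^2=\lim n^{-1}\operatorname{Var}S_n$.

We study this question for negatively associated (NA) variables in the sense of Joag-Dev and Proschan [4]. Jabbari, Jabbari and Azarnoosh [3] gave an exponential inequality for bounded, covariance invariant NA sequences. It yields $S_n/n=O(n^{-1/3}\log^{2/3}n)$ a.s. for geometrically decaying covariances, and no rate for polynomial decay. Related inequalities are due to Kim and Kim [5] and to Miao and Mu [8], who give further references.

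The strongest general tool is the comparison theorem of Shao [11]. It transfers the inequalities of Hoeffding, Bennett and Bernstein to NA variables without any covariance condition; see also Zhang [13]. These bounds involve $\sum_i\operatorname{Var}X_i$, so they do not benefit from the negative covariances. Applying them to block sums recovers part of the benefit, at the price of a remainder proportional to the block length. The law of the iterated logarithm of Shao and Su [12], for strictly stationary NA sequences, does involve the long-run variance. It is asymptotic, however, and does not identify the rate when $\sigma=0$.

We obtain the leading term of (1.1) with the long-run variance, and we determine the order of the remainder. For covariances $O(k^{-\alpha})$ and $\sigma>0$, the classical form holds for $1\le x\le n$ when $\alpha>3/2$, and it can fail when $1<\alpha<3/2$. In the latter range we find the worst-case remainder up to a logarithm. For $\sigma=0$ and $1<\alpha<2$ we find the worst-case deviation level and almost sure rate up to constants. The main step is to bound exponential moments of a block sum through the variances of its sub-blocks instead of through its length.

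Section 2 contains the assumptions and statements. The proofs are in Section 3, where the upper bounds rest on Lemmas 3.1 and 3.3. Section 4 treats the two classes of covariances considered in [3].

## 2. Definitions, notation and main results

**Definition 2.1.** A family $(X_i)$ is NA if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are coordinatewise nondecreasing functions of disjoint finite subfamilies and the covariance exists.

We use some standard facts freely; see [4]. NA is preserved by changing all signs, by taking nondecreasing functions of disjoint subfamilies, by adding independent NA sequences, and by limits in distribution. Also, $\mathrm E\prod f_l\le\prod\mathrm Ef_l$ for nonnegative nondecreasing functions $f_l$ of disjoint subfamilies.

An interval is a finite set of consecutive integers. Put $S_I=\sum_{i\in I}X_i$, $S_n=X_1+\dots+X_n$ and $\ell_n=\log\log n$.

**Assumptions**

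**(A1)** The variables $X_i$, $i\ge1$, are centred and NA.

**(A2)** For some $M>0$, $\mathrm E\exp(|X_i|/M)\le3$ for all $i$. This holds if $|X_i|\le M$.

**(A3)** There are $\sigma\ge0$, $0<H<1/2$ and $a\ge\max(M,\sigma)$ such that, for every interval $I$,
$$\big|\operatorname{Var}S_I-\sigma^2|I|\big|\le a^2|I|^{2H}.$$

**Remark 2.1.** Call the sequence *covariance invariant* if $\operatorname{Cov}(X_i,X_{i+k})=\gamma(k)$ for all $i$ and $k\ge0$. Under (A1), $\gamma(k)\le0$ for $k\ge1$. Since variances are nonnegative, $\sigma^2=\gamma(0)+2\sum_{k\ge1}\gamma(k)$ lies in $[0,\gamma(0)]$, and
$$\operatorname{Var}S_n=n\sigma^2+2\sum_{k\ge1}\min(k,n)|\gamma(k)|.\tag{2.1}$$
Thus $\gamma(k)=O(k^{-\alpha})$ gives (A3) with $H=1-\alpha/2$ if $1<\alpha<2$, and with every $H\in(0,1/2)$ if $\alpha\ge2$.

The first result needs no condition on the covariances. Put $s_0=M$ and $s_i=\sup_{|I|\le2^i}(\operatorname{Var}S_I)^{1/2}$ for $i\ge1$. For $p\ge1$ and $d=\lceil\log_2p\rceil$, let
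$$K(p)=\max_{0\le i\le d}e^{8\sqrt{d-i}}s_i .$$

**Theorem 2.1.** *Under (A1) and (A2), with an absolute constant $C$,*
$$\mathrm P\Big(\max_{k\le n}S_k\ge CxK(n/x)\Big)\le e^{-x},\qquad1\le x\le n.$$

Under (A3), define for $p\ge1$
$$w(p)=ap^H,\qquad z(p)=\max\{\sigma\sqrt p,\,w(p)\},$$
$$r(p)=\frac{w(p)^2}{z(p)}\log\frac{e\,z(p)}{w(p)},\qquad R(p)=\sum_{j\ge0:\,2^j\le p}r(2^j).$$
Until the end of Section 3, $C$ and $c$ denote positive constants depending at most on $H$.

**Theorem 2.2.** *Assume (A1)–(A3). There is $C=C(H)$ such that, for $1\le x\le n$ and*
$$t=\sigma\sqrt{2nx}+CxR(n/x),$$
*we have*
$$\mathrm P(S_n\ge t)\le e^{-x},\qquad\mathrm P\Big(\max_{k\le n}|S_k|\ge t\Big)\le Ce^{-x}.\tag{2.2}$$
*In all cases $R(p)\le Cap^H$. If $\sigma>0$, then also*
$$R(p)\le\frac{Ca^2}{\sigma}\times\begin{cases}1,&H<1/4,\\ \log^2(ep),&H=1/4,\\ p^{2H-1/2}\log(ep),&H>1/4.\end{cases}\tag{2.3}$$

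**Corollary 2.1.** *Under (A1) and (A2), $S_n=O(\ell_nK(n/\ell_n))$ a.s. If (A3) also holds, then $\limsup|S_n|/\sqrt{2n\ell_n}\le\sigma$ a.s. If moreover $\sigma=0$, then*
$$\limsup_{n\to\infty}\frac{|S_n|}{n^H\ell_n^{1-H}}\le Ca\quad\text{a.s.}$$

The next theorem gives lower bounds within the class of sequences satisfying the standing assumptions of [3].

**Theorem 2.3.** *Let $0<H<1/2$ and $\alpha=2-2H$. Each of the following properties holds for some bounded, centred, covariance invariant NA sequence whose covariances $\gamma(k)$, $k\ge1$, are nondecreasing and satisfy $-\gamma(k)\asymp k^{-\alpha}$.*

*(i) We have $\sigma=0$ and, for all $n=3\cdot2^d$ and $C\le x\le n$,*
$$\mathrm P(S_n\ge cn^Hx^{1-H})\ge e^{-x}.\tag{2.4}$$
*Moreover, $\limsup S_n/(n^H\ell_n^{1-H})\ge c$ a.s.*

*(ii) We have $\sigma=1$ and, along a sequence of pairs $(n,x)$ with $x\to\infty$ and $n/x\to\infty$,*
$$e^x\,\mathrm P\big(S_n\ge\sqrt{2nx}+cx(n/x)^{2H-1/2}\big)\to\infty.$$

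**Remark 2.2.** For bounded variables satisfying (A1) and (A3), Shao's theorem applied to blocks of length $m\le n$ gives the deviation level
$$\sqrt{2nx(\sigma^2+2a^2m^{2H-1})}+CMmx .$$
With $p=n/x$, the best choice of $m$ gives the middle column below. The entries are the orders of the remainder.

| Case | Comparison and blocking | Theorem 2.2 |
|---|---|---|
| $\sigma=0$ | $xp^{1/(3-2H)}$ | $xp^H$ |
| $\sigma>0$, $H<1/4$ | $xp^{1/(4-4H)}$ | $x$ |
| $\sigma>0$, $H>1/4$ | $xp^{1/(4-4H)}$ | $xp^{2H-1/2}\log(ep)$ |

In each row the gain is a positive power of $p$.

**Remark 2.3.** We do not determine the optimal logarithmic factors in (2.3). Nor do we know whether the sequences in Theorem 2.3 can be chosen strictly stationary.

## 3. Preliminary results and proofs

Let $U_I$ and $U_I^*$ be the maxima of $S_J$ and of $|S_J|$ over the initial segments $J$ of $I$, including the empty one. Then $0\le U_I\le U_I^*$, and $U_I$ is a nondecreasing function of $(X_i)_{i\in I}$. Write $\psi_\xi(\lambda)=\log\mathrm Ee^{\lambda\xi}$.

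We estimate Laplace transforms by repeated splitting of intervals. Recursions of this general kind are familiar for mixing sequences; see [7].

**Lemma 3.1.** *Under (A1) and (A2), there is an absolute constant $C_0$ such that*
$$\mathrm E\exp\{U_I^*/(C_0K(2^d))\}\le2\quad\text{whenever }|I|\le2^d.$$

*Proof.* Extending $I$ to the right, assume $|I|=2^d$. Halve $I$ repeatedly, so that depth $j$ consists of $2^j$ intervals of length $2^{d-j}$. Put $L_d=e\max_{i\le d}e^{7\sqrt{d-i}}s_i$. We first show that
$$\mathrm Ee^{S_I/L_d}\le3.\tag{3.1}$$

Let $t_j=\sqrt{j+1}$ and $b_j=L_d\prod_{0\le i<j}(1+3/t_i)^{-1}$. Since $\sum_{i<j}3/t_i\le6\sqrt j$,
$$b_j\ge e^{1+\sqrt j}s_{d-j}\ge e^{t_j}s_{d-j}.\tag{3.2}$$
We prove by downward induction that $\mathrm Ee^{S_J/b_j}\le3$ for every $J$ at depth $j$. For $j=d$ this follows from (A2).

For $j<d$, put $\xi=S_J/b_j$. The induction hypothesis and NA give
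$$\mathrm Ee^{(1+3/t_j)\xi}=\mathrm Ee^{S_J/b_{j+1}}\le9.$$
For $t>0$ and real $u$,
$$e^u\le1+e^t|u|+e^{-3}e^{(1+3/t)u},$$
as one sees by considering $u\le0$, $0<u\le t$ and $u>t$. By (3.2), $e^{t_j}\mathrm E|\xi|\le1$. Hence $\mathrm Ee^\xi\le2+9e^{-3}<3$, which proves (3.1).

Let $W_j$ be the maximum of $|S_J|$ over the intervals at depth $j$. Applying (3.1) to these intervals, with both signs, gives $\mathrm Ee^{W_j/L_{d-j}}\le2^{j+3}$. By Jensen's inequality,
$$\mathrm E\exp\{W_j/((j+3)L_{d-j})\}\le2.$$
For $i\le d-j$ we have $7\sqrt{d-j-i}\le8\sqrt{d-i}-\sqrt j$, so $L_{d-j}\le e^{1-\sqrt j}K(2^d)$.

An initial segment of $I$ is a disjoint union of at most one interval from each depth. Thus $U_I^*\le\sum_jW_j$, and convexity of the exponential proves the lemma with $C_0=\sum_{j\ge0}(j+3)e^{1-\sqrt j}$. □

*Proof of Theorem 2.1.* Let $d=\lceil\log_2(n/x)\rceil$. Cover $\{1,\dots,n\}$ by $N\le2x$ consecutive intervals $I_l$ of length $2^d$. Then $\max_{k\le n}S_k\le\sum_lU_{I_l}$. By NA and Lemma 3.1,
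$$\mathrm P\Big(\max_{k\le n}S_k\ge3C_0xK(n/x)\Big)\le2^Ne^{-3x}\le e^{-x}.\qquad\square$$

To reach the exact leading term, we must keep the negative covariance between the two halves of an interval. We use Hoeffding's covariance identity in the form employed by Newman [9] and in [3].

**Lemma 3.2.** *Let $(\xi,\eta)$ be centred and NA, with $\mathrm Ee^{|\xi|/L}\le2$ and $\mathrm Ee^{|\eta|/L}\le2$. Suppose that $\beta:=-\operatorname{Cov}(\xi,\eta)\le\theta L^2$, where $0<\theta\le1$. Then, for $0\le\lambda\le1/L$,*
$$\psi_{\xi+\eta}(\lambda)\le\psi_\xi(\lambda)+\psi_\eta(\lambda)-\lambda^2\beta+C(\lambda L)^3\theta\log(e/\theta).$$

*Proof.* Put $h(u,v)=\mathrm P(\xi>u)\mathrm P(\eta>v)-\mathrm P(\xi>u,\eta>v)\ge0$. Hoeffding's identity gives $\iint h=\beta$ and
$$D:=\mathrm Ee^{\lambda\xi}\,\mathrm Ee^{\lambda\eta}-\mathrm Ee^{\lambda(\xi+\eta)}=\lambda^2\iint e^{\lambda(u+v)}h(u,v)\,du\,dv.$$
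Moreover,
$$h(u,v)\le\min\{\mathrm P(|\xi|\ge|u|),\mathrm P(|\eta|\ge|v|)\}\le2e^{-(|u|+|v|)/(2L)}.$$
Splitting at $|u|+|v|=TL$, with $T=4\log(e/\theta)$, we obtain
$$\iint(|u|+|v|)h\le TL\beta+CL^3e^{-T/4}\le CL^3\theta\log(e/\theta).\tag{3.3}$$

Let $\psi=\psi_\xi(\lambda)+\psi_\eta(\lambda)$. By Jensen's inequality, $\psi\le2\lambda L$. Using $\log(1-y)\le-y$ and $e^y\ge1+y$,
$$\begin{aligned}\psi_{\xi+\eta}(\lambda)-\psi=\log(1-De^{-\psi})&\le-\lambda^2\iint\big(1+\lambda(u+v)-\psi\big)h\\&\le-\lambda^2\beta+\lambda^3\iint(|u|+|v|)h+2(\lambda L)^3\theta.\end{aligned}$$
Now apply (3.3). □

Under (A3), $s_i\le\sqrt2\,z(2^i)\le\sqrt2\,2^{-H(d-i)}z(2^d)$ for $i\le d$, and $z(2p)\le\sqrt2\,z(p)$. Therefore
$$K(p)\le Cz(p).\tag{3.4}$$
By Lemma 3.1 we may fix $B=B(H)\ge2$ such that
$$\mathrm E\exp\{U_I^*/(Bz(m))\}\le2\quad\text{for }|I|\le m.\tag{3.5}$$

**Lemma 3.3.** *Assume (A1)–(A3). If $|I|\le m=2^d$ and $0\le\lambda\le1/(Bz(m))$, then*
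$$\psi_{S_I}(\lambda)\le\tfrac12\lambda^2\sigma^2|I|+C\lambda R(m).$$

*Proof.* Write $w_j,z_j,r_j$ for the values of $w,z,r$ at $2^j$. For $j\le d$, set
$$\Delta_j=\sup_{|J|\le2^j}\big(\psi_{S_J}(\lambda)-\tfrac12\lambda^2\operatorname{Var}S_J\big)_+ .$$
Expanding the exponential and using (3.5) gives $\mathrm Ee^{\lambda S_J}\le1+\frac12\lambda^2\operatorname{Var}S_J+(\lambda Bz_j)^3$ for $|J|\le2^j$. So $\Delta_j\le(\lambda Bz_j)^3$.

Let $j_0$ be the largest $j\le d$ with $z_j=w_j$. It exists because $\sigma\le a$. Since $r_{j_0}=z_{j_0}$,
$$\Delta_{j_0}\le C\lambda^3z_{j_0}^2r_{j_0}.$$

For $j_0<j\le d$, split an interval of length at most $2^j$ into two intervals of length at most $2^{j-1}$. By (A3), the covariance of their sums is at least $-\frac32w_j^2$. Lemma 3.2, with $L=Bz_j$ and $\theta=(w_j/z_j)^2$, yields
$$\Delta_j\le2\Delta_{j-1}+C\lambda^3z_j^2r_j .$$
For these $j$ we have $z_j^2=\sigma^22^j$. As $z$ is nondecreasing, it follows that $2^{d-j}z_j^2\le2z_d^2$ for all $j_0\le j\le d$. Iteration gives
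$$\Delta_d\le C\lambda^3z_d^2R(m)\le C\lambda R(m).$$
Finally, $\operatorname{Var}S_I\le\sigma^2|I|+w_d^2$ and $\lambda^2w_d^2\le\lambda w_d^2/z_d\le\lambda R(m)$. □

*Proof of Theorem 2.2.* Put $p=n/x$. By a change of sign it suffices to treat upper tails.

*Case 1: $\sigma\sqrt p\le\sqrt2Bw(p)$.* Let $m$ be the largest power of two not exceeding $p$. Since $w/z$ is nonincreasing,
$$R(p)\ge r(m)\ge z(m)/(2B^2)\ge cz(p).$$
Now (2.2) follows from Theorem 2.1 and (3.4).

*Case 2: $\sigma\sqrt p>\sqrt2Bw(p)$.* Here $p>2B^2$, because $w(p)\ge\sigma$. Choose a power of two $m$ with $p/(4B^2)<m\le p/(2B^2)$, and put $\lambda=\sqrt2/(\sigma\sqrt p)$. Then $z(m)\le\sigma\sqrt p/(\sqrt2B)$, so $\lambda\le1/(Bz(m))$.

Divide $\{1,\dots,n\}$ into $N=\lceil n/m\rceil\le5B^2x$ consecutive intervals $I_1,\dots,I_N$, all of length $m$ except possibly the last. Since $\lambda^2\sigma^2/2=1/p$, Lemma 3.3 and NA give
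$$\mathrm Ee^{\lambda S_k}\le\exp\{k/p+C_1\lambda xR(p)\},\qquad k\le n,\tag{3.6}$$
with $C_1=C_1(H)$. For $t=\sigma\sqrt{2nx}+C_1xR(p)$ we have $\lambda t=2x+C_1\lambda xR(p)$. Markov's inequality gives the first part of (2.2).

Next, $\max_{k\le n}S_k\le\max_{0\le l<N}(S_{lm}+U_{I_{l+1}})$. By NA, (3.5) and (3.6),
$$\mathrm P\Big(\max_{k\le n}S_k\ge t\Big)\le2e^{-2x}\sum_{l=0}^{N-1}e^{lm/p}\le\frac{2e^{-x}}{1-e^{-1/(4B^2)}},$$
which gives the second part.

It remains to estimate $R$. Since $u\log(e/u)\le1$ on $(0,1]$, we have $r\le w$, and hence $R(p)\le Cap^H$. If $\sigma>0$, then $z(m)\ge\sigma\sqrt m$ and $z(m)/w(m)\le m$. Thus $r(m)\le(a^2/\sigma)m^{2H-1/2}\log(em)$, and summation gives (2.3). □

*Proof of Corollary 2.1.* Fix $\theta\in(1,2]$. Apply Theorems 2.1 and 2.2 to $\pm X_i$, with $n_j=\lfloor\theta^j\rfloor$ and $x=\theta\ell_{n_j}$. The probabilities are $O(j^{-\theta})$, so the Borel–Cantelli lemma bounds $\max_{k\le n_j}|S_k|$ for all large $j$.

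By (A2), $\mathrm EX_i^2\le4M^2$, so $s_{d+1}\le4s_d$ for all $d$. Hence $K(2p)\le e^8K(p)$. As $K$ is nondecreasing, the first assertion follows. For the other two, use $xR(n/x)\le Can^Hx^{1-H}$ and let $\theta\downarrow1$. □

We turn to the lower bounds. A *dyadic interval of level $l$* is a set $(u2^l,(u+1)2^l]\cap\mathbb Z$ with $u\in\mathbb Z$. For a vector $\varepsilon$, write $\varepsilon_J=\sum_{i\in J}\varepsilon_i$.

The measures in the next lemma, and the correlation argument for them, are due to Pemantle [10]. We include the proof for completeness.

**Lemma 3.4.** *Let $E$ be a dyadic interval with $|E|\ge2$, and let $\beta_J\ge0$ for each dyadic $J\subset E$. The law on $\{-1,1\}^E$ proportional to*
$$\mathbf 1\{\varepsilon_E=0\}\exp\Big(-\sum_J\beta_J|\varepsilon_J|\Big)$$
*is NA. For each dyadic $J\subset E$, the law of $\varepsilon_J$ is symmetric and log-concave on its lattice.*

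*Proof.* We use the theorem of Feder and Mihail [2]; see also [1, Section 4.2]. It states that a law on binary vectors with constant coordinate sum is NA if it, and all its conditionings on values of coordinates, have nonpositive pairwise covariances.

Each such conditioning of our law is proportional to $\prod_Jg_J(\varepsilon_J)$, where every $g_J$ is log-concave without internal zeros. Products and convolutions preserve this property. Hence the total weight $f_J(t)$ of the configurations inside $J$ with sum $t$ is log-concave in $t$. By induction from $E$ downwards, so is the total weight contributed by the remaining coordinates and factors. This proves log-concavity of $\varepsilon_J$. Symmetry of the unconditioned law is clear.

Let $J',J''$ be the halves of $J$. Given $\varepsilon_J=t$, the law of $\varepsilon_{J'}$ is proportional to $f_{J'}(u)f_{J''}(t-u)$. By log-concavity it increases stochastically with $t$. Iterating, $\mathrm E(\varepsilon_i\mid\varepsilon_J=t)$ is nondecreasing in $t$ for $i\in J$.

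For $i\ne j$, choose $J$ so that $i$ and $j$ lie in different halves. The pair $(\varepsilon_{J'},\varepsilon_{J''})$ has law proportional to $f_{J'}(u)f_{J''}(v)g(u+v)$, with $g$ log-concave. Its second coordinate therefore decreases stochastically with the first. Given this pair, the configurations in the two halves are independent. Together with the previous paragraph, this gives $\operatorname{Cov}(\varepsilon_i,\varepsilon_j)\le0$. □

The following lemma converts a dyadic covariance structure into an invariant one.

**Lemma 3.5.** *Let $\alpha>1$, $A>0$, and let $(Z_i)_{i\in\mathbb Z}$ be centred, uniformly bounded and NA, with $\sum_j\operatorname{Cov}(Z_i,Z_j)=\sigma^2$ for all $i$. For $i\ne j$, suppose that $\operatorname{Cov}(Z_i,Z_j)$ depends only on the smallest dyadic interval $J$ containing $i$ and $j$, and has modulus at most $A|J|^{-\alpha}$. Suppose it is zero if there is no such $J$.*

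*Then there is a sequence $Z'$, independent of $Z$, such that $X=Z+Z'$ is uniformly bounded, NA and covariance invariant, with long-run variance $\sigma^2$ and*
$$\gamma(k)=-A2^{-\alpha\lfloor\log_2k\rfloor},\qquad k\ge1.\tag{3.7}$$
*The sequence $Z'$ is a sum of independent, bounded, symmetric random vectors with fixed finite supports.*

*Proof.* For disjoint intervals $J,J'$ of length $h$, define a vector $\eta$ on $J\cup J'$ as follows. Put independent fair signs on $J$, and put their negatives on $J'$ in uniformly random order. The vector is symmetric and has sum zero. Distinct coordinates have covariance $0$ within $J$ or within $J'$, and $-1/h$ across. Its law is the symmetric homogenization of a product measure. It is therefore strongly Rayleigh, and hence NA, by [1, Definition 2.12 and Sections 4.1–4.2].

For each $k\ge0$, partition the band $\{(i,j):2^k\le j-i<2^{k+1}\}$ into maximal dyadic squares $J\times J'$. Such a square has side $h\le2^k$, and $J\cap J'=\emptyset$. The number
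$$\theta=A2^{-\alpha k}+\operatorname{Cov}(Z_i,Z_j)$$
is constant on the square and lies in $[0,A2^{-\alpha k}]$. Attach to each square an independent vector $\sqrt{h\theta}\,\eta$, and let $Z'$ be the sum of these vectors.

The parent of a maximal square leaves the band. So the offset between $J$ and $J'$, which is a multiple of $h$, is within $4h$ of $2^k$ or $2^{k+1}$. For given $k$ and $h$, each site therefore lies in a bounded number of supports. The series for $Z_i'$ is thus dominated by a constant times
$$\sum_{k\ge0}\sum_{l=0}^k\sqrt{A2^{l-\alpha k}}<\infty.$$
Hence $X$ is uniformly bounded and NA, and (3.7) holds by the choice of $\theta$.

Each added vector has sum zero, so the rows of its covariance matrix sum to zero. Consequently $\sum_j\operatorname{Cov}(X_i,X_j)=\sigma^2$ for all $i$. This shows that $\operatorname{Var}X_i$ is constant and that the long-run variance is $\sigma^2$. □

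*Proof of Theorem 2.3(i).*

*Construction.* For $d\ge0$ let $E_d=(2^{d+1},2^{d+2}]\cap\mathbb Z$. For $0\le k\le d$, let $\varepsilon^{d,k}$ have the law of Lemma 3.4 on $E_d$, with
$$\beta_J=2^{-k/2-(l-k)H/2}\quad\text{if }J\text{ has level }l\in(k,d],$$
and $\beta_J=0$ otherwise. Take all these vectors independent, and set
$$Z_i=\sum_{k=0}^d2^{k(H-1/2)}\varepsilon_i^{d,k}\quad(i\in E_d),\qquad Z_i=0\quad(i\le2).$$
Then $Z$ is centred, uniformly bounded and NA, and $Z_{E_d}=0$.

*Covariances.* Let $J\subset E_d$ have level $l\le d$. If $l\le k$, NA gives $\operatorname{Var}\varepsilon_J^{d,k}\le2^l$.

If $l>k$, the law of $\varepsilon_J^{d,k}$ on $2\mathbb Z$ is proportional to $e^{-\beta_J|s|}\varphi(s)$, where $\varphi$ is its law when $\beta_J$ is replaced by $0$. By Lemma 3.4, $\varphi(s)$ is a nonincreasing function of $|s|$. Chebyshev's association inequality gives
$$\operatorname{Var}\varepsilon_J^{d,k}\le\frac{\sum_{s\in2\mathbb Z}s^2e^{-\beta_J|s|}}{\sum_{s\in2\mathbb Z}e^{-\beta_J|s|}}\le C\beta_J^{-2}.$$
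Therefore
$$\operatorname{Var}Z_J\le2^l\sum_{k\ge l}2^{k(2H-1)}+C\sum_{k<l}2^{(k+l)H}\le C2^{2Hl}.$$

The law of $Z$ is invariant under exchanging the halves of any dyadic subinterval of $E_d$. If $i$ and $j$ lie in different halves $J',J''$ of such an interval, then
$$|\operatorname{Cov}(Z_i,Z_j)|=|\operatorname{Cov}(Z_{J'},Z_{J''})|/|J'|^2\le C|J'|^{-\alpha}.$$
All other off-diagonal covariances vanish. Thus Lemma 3.5 applies with $\sigma=0$. Let $X=Z+Z'$.

*Lower tail estimate.* Fix $k\le d$. Put $m=2^k$ and $N=2^{d-k}$, and let $G$ be the left half of $E_d$. With $\mathrm E_0$ denoting expectation for independent fair signs, define
$$F(s)=\mathrm E_0\Big[\exp\Big(-\sum_{J\subset G}\beta_J|\varepsilon_J|\Big)\mathbf 1\{\varepsilon_G=s\}\Big],$$
where the sum includes $J=G$. The law of $\varepsilon_G^{d,k}$ is proportional to $F(s)F(-s)=F(s)^2$. The sum $\sum_sF(s)^2$ is at most the probability that $2^{d+1}$ fair signs add up to zero, which is at most $2^{-d/2}\le m^{-1/2}$.

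A sum of $m$ fair signs lies in $[\sqrt m,2\sqrt m]$ with probability bounded below, uniformly over powers of two $m$. Indeed, this probability is positive for each such $m$ and has a positive limit. If the event occurs for all $N$ intervals of level $k$ in $G$, then
$$\sum_{J\subset G}\beta_J|\varepsilon_J|\le2N\sum_{l>k}2^{-(l-k)H/2}\le CN.$$
Hence the sum of $F(s)$ over $N\sqrt m\le s\le2N\sqrt m$ is at least $e^{-CN}$. This range contains at most $2N\sqrt m$ integers, so the Cauchy–Schwarz inequality gives
$$\mathrm P\big(\varepsilon_G^{d,k}\ge N\sqrt m\big)\ge e^{-2CN}/(2N).$$

Put $n_d=3\cdot2^d$ and $T_d=Z_1+\dots+Z_{n_d}=Z_G$. Both $T_d$ and $S_{n_d}$ equal $2^{k(H-1/2)}\varepsilon_G^{d,k}$ plus an independent symmetric variable. Each is therefore at least $2^{dH}N^{1-H}$ with probability at least $e^{-C_2N}$, for some $C_2=C_2(H)\ge3$.

Given $C_2\le x\le n_d$, choose $k$ so that $N$ is the largest power of two not exceeding $x/C_2$. This proves (2.4), both for $S_{n_d}$ and for $T_d$.

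*Almost sure bound.* The $T_d$ are independent. Taking $x=\log d$, the second Borel–Cantelli lemma shows that a.s. $T_d\ge cn_d^H(\log d)^{1-H}$ for infinitely many $d$. Condition on $Z$. By symmetry, with probability at least $1/2$, the sum $Z_1'+\dots+Z_{n_d}'$ is nonnegative for infinitely many of these $d$.

Since $\ell_{n_d}\sim\log d$, the event $\{\limsup S_n/(n^H\ell_n^{1-H})\ge c\}$ has probability at least $1/2$. It is a tail event for the independent, bounded, finitely supported vectors that make up $X$. Its probability is therefore one. □

*Proof of Theorem 2.3(ii).* Let $m$ be a large power of two and $\delta=m^{2H-1}$. For $\varepsilon\in\{-1,1\}^m$ put $W=m^{-1/2}\sum\varepsilon_i$, and consider the law proportional to $e^{-\delta|W|}$. It is NA, being the limit as $|E|\to\infty$ of marginals of laws in Lemma 3.4 with a single nonzero $\beta_J$.

Let $\tau^2=\operatorname{Var}W$ and $\Lambda=\psi_W$ under this law. For fair signs, $W$ is uniformly sub-Gaussian and asymptotically normal. Hence, as $m\to\infty$,
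$$\tau^2=1-\delta\big(\mathrm E_0|W|^3-\mathrm E_0|W|\big)+O(\delta^2)=1-\big(\sqrt{2/\pi}+o(1)\big)\delta,$$
and $y:=\Lambda'(4)\to4$.

When fair signs are tilted by $e^{4W}$, the mean of $W$ lies in $[0,4]$ and its variance is at most $1$. Jensen's inequality under this tilted law gives
$$\Lambda(4)\ge\log\mathrm E_0e^{4W-\delta|W|}\ge m\log\cosh(4/\sqrt m)-\sqrt{17}\,\delta=8-\sqrt{17}\,\delta-O(1/m).$$
Since $1/m=o(\delta)$ and $8\sqrt{2/\pi}-\sqrt{17}>2$, we have $\Lambda(4)\ge8\tau^2+2\delta$ for large $m$.

Put $\kappa=y^2/(2\tau^2)-\delta$, so that $\kappa\to8$. The Cramér rate function of $W$ at $y$ satisfies
$$4y-\Lambda(4)\le4y-8\tau^2-2\delta\le\kappa-\delta.$$
Also $y/\tau=\sqrt{2\kappa+2\delta}\ge\sqrt{2\kappa}+\delta/5$ for large $m$.

Let $Z^{(m)}$ consist of independent copies of $\varepsilon/\tau$ on the dyadic intervals of length $m$. For fixed large $m$, take $n=Nm$ and $x=N\kappa$. Cramér's theorem gives
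$$e^x\,\mathrm P\Big(\sum_{i=1}^nZ_i^{(m)}\ge\sqrt{2nx}+\tfrac15N\sqrt m\,\delta\Big)\ge e^{N\delta-o(N)},\qquad N\to\infty.\tag{3.8}$$
Here $N\sqrt m\,\delta\asymp x(n/x)^{2H-1/2}$, uniformly in $m$.

We now join these sequences, taken independent. Fix a large $k_0$, and choose inductively increasing integers $n_k$, $k\ge k_0$, with $n_k$ divisible by $2^{k+1}$. Let $Z=Z^{(2^k)}$ on $(n_{k-1},n_k]$ for $k>k_0$, and $Z=Z^{(2^{k_0})}$ up to $n_{k_0}$.

All the variables are bounded by $2$, so replacing the first $n_{k-1}$ terms changes a sum by at most $4n_{k-1}$. By (3.8), with $m=2^k$ and $n=n_k$, we can choose $n_k$ so large that
$$e^x\,\mathrm P\Big(\sum_{i=1}^nZ_i\ge\sqrt{2nx}+\tfrac1{10}N\sqrt m\,\delta\Big)\ge k.$$
Along these pairs, $x\to\infty$ and $n/x=m/\kappa\to\infty$.

The rows of the covariance matrix of $Z$ sum to $1$. Within a block of length $m$, the off-diagonal covariances equal $(1-\tau^{-2})/(m-1)=O(m^{-\alpha})$. Between blocks they vanish. Lemma 3.5 therefore applies with $\sigma=1$. Adding the independent symmetric sequence $Z'$ reduces the last probability by at most a factor of two, which completes the proof. □

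## 4. Examples

Let $(X_i)$ be covariance invariant and satisfy (A1) and (A2), and put $\bar S_n=S_n/n$. Constants may now depend on the law of the sequence.

**Example 4.1.** Suppose that $\gamma(k)=O(\rho^k)$ with $0<\rho<1$. If $\sigma>0$, Theorem 2.2 with $H<1/4$ gives
$$\mathrm P\big(S_n\ge\sigma\sqrt{2nx}+Cx\big)\le e^{-x},\qquad1\le x\le n.\tag{4.1}$$

If $\sigma=0$ and the sequence is strictly stationary, then
$$\sup_n\mathrm P(|S_n|\ge t)\le Ce^{-ct}\quad(t\ge0),\qquad\text{and hence }\ \bar S_n=O(n^{-1}\log n)\ \text{ a.s.}\tag{4.2}$$

To prove (4.2), extend the sequence to $\mathbb Z$. By (2.1), its partial sums are bounded in $L^2$. By Leonov's theorem [6], $X_i=Y_i-Y_{i-1}$ for a stationary square integrable sequence $(Y_i)$. After subtracting the conditional expectation given the invariant $\sigma$-field, we may assume that the averages of $(Y_i)$ tend to zero in $L^2$.

Then $Y_0$ and $-Y_k$ are $L^2$-limits of linear combinations, with coefficients in $[0,1]$, of $(X_i)_{i\le0}$ and $(X_i)_{i>k}$ respectively. So they form an NA pair, and
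$$0\le\operatorname{Cov}(Y_0,Y_k)\le\sum_{j>k}j|\gamma(j)|\le Ce^{-ck}.$$

Let $u$ be a median of $Y_0$. Let $f$ and $g$ rise linearly from $0$ to $1$ on $[t,t+1]$ and $[u,u+1]$ respectively, and be constant on either side. Hoeffding's identity gives $\operatorname{Cov}(f(Y_0),g(Y_k))\le Ce^{-ck}$. Therefore
$$\begin{aligned}\tfrac12\mathrm P(Y_0\ge t+1)-Ce^{-ck}&\le\mathrm E\,f(Y_0)(1-g(Y_k))\\&\le\mathrm P(-S_k\ge t-u-1)\le3^ke^{-(t-u-1)/M}.\end{aligned}$$
The choice $k=\lfloor t/(2M)\rfloor$ shows that $Y_0$ has an exponential upper tail. The same argument applies to $-Y_0$, and (4.2) follows from $S_n=Y_n-Y_0$.

Under (A2), the rate in (4.2) is attained when the $Y_i$ are independent standard exponential variables.

**Example 4.2.** Suppose that $\gamma(k)=O(k^{-\alpha})$ with $\alpha>1$.

If $\sigma>0$, then (4.1) holds for $\alpha>3/2$. For $1<\alpha<3/2$ it holds with $Cx$ replaced by $Cx(n/x)^{3/2-\alpha}\log(en/x)$. By Theorem 2.3(ii), the exponent $3/2-\alpha$ cannot be lowered.

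If $\sigma=0$ and $1<\alpha<2$, Theorem 2.2 and Corollary 2.1 give
$$\mathrm P(|\bar S_n|\ge\varepsilon)\le2\exp(-cn\varepsilon^{2/\alpha})\quad\text{whenever }1\le cn\varepsilon^{2/\alpha}\le n,$$
and
$$\bar S_n=O\Big(\Big(\frac{\log\log n}{n}\Big)^{\alpha/2}\Big)\quad\text{a.s.}$$
By Theorem 2.3(i), both are optimal over this class up to the values of the constants.

If $\sigma=0$ and $\alpha\ge2$, then $\operatorname{Var}S_n=O(\log n)$, and Corollary 2.1 gives $\bar S_n=O(n^{-1}e^{C\sqrt{\log n}})$ a.s. We do not know whether this subpolynomial factor is optimal.
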